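\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bp}{\boldsymbol{\phi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Me}{M_{\rm eff}}

\begin{document}
\title{The Upload Complexity of Policy Gradient Methods\\ for Distributed Reinforcement Learning}
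\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many gradients $M$ learners must upload to a central controller in order to find a policy whose squared gradient norm is at most $\epsilon$. The learners share an environment and have private losses. For bounded losses and bounded score functions with bounded derivatives, lazily aggregated policy gradient guarantees $\cO(M/\epsilon)$ uploads, and $\cO(1/\epsilon)$ when one learner dominates. Generic smooth finite sums require $\Omega(\sqrt M/\epsilon)$ gradient queries. A method is developed in which the controller learns from the uploads to predict the gradients of the silent learners. Two results are proved: i) the method needs $\cO(\min\{\Me,1/\epsilon\}^{2/3}\epsilon^{-5/6})$ uploads and $\cO(\epsilon^{-3/2})$ episodes in total, in any dimension, where $\Me\in[1,M]$ is an effective number of learners; and ii) for every profile of loss magnitudes, its upload count is optimal up to logarithmic factors among randomized protocols that query the learners for values and gradients. The exponent $5/6$ is also shown to be optimal for event-triggered protocols.
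\end{abstract}

\section{Introduction}
In reinforcement learning (RL), a policy for a Markov decision process (MDP) is improved from sampled interaction, often by a policy gradient (PG) method \cite{williams,sutton}. In collaborative multi-agent RL and in multi-task RL, the objective is a sum of losses, each of which is observed by only one learner. A central controller then has to collect gradients from the learners, and these uploads can dominate the cost of training.

Chen, Zhang, Giannakis, and Ba\c{s}ar \cite{lapg} proposed lazily aggregated policy gradient (LAPG) for this problem. In LAPG, a learner stays silent until its gradient has changed appreciably, and the controller reuses the stale gradient in the meantime. Their main theorem bounds the uploads needed to reach $\|\nabla\cL\|^2\le\epsilon$ by a heterogeneity-dependent fraction of the $\cO(M/\epsilon)$ uploads of PG. The fraction is $\cO(1/M)$ in their most favorable example, and it does not depend on $\epsilon$.

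That analysis treats each learner's objective as a generic smooth function. Policy gradients have more structure. Each one is a \emph{linear measurement} of a private loss, and the measurement operator depends only on the policy and the common dynamics. An upload therefore also carries information about the learner's later gradients. This paper determines how much communication that information saves.

\subsection{Our contributions}
We introduce predictively aggregated policy gradient (PAPG), which replaces stale gradients with predicted ones. Let $w_m$ be the share of learner $m$ in the total loss range, and let $\Me:=(\sum_m\sqrt{w_m})^2$. We show that: i) PAPG needs $\cO(\min\{\Me,1/\epsilon\}^{2/3}\epsilon^{-5/6})$ uploads, each the size of one gradient, with no assumption on the losses beyond boundedness; and ii) a finer form of this bound is tight up to logarithms for every profile $(w_m)$, in the standard query model. In the favorable example of \cite{lapg}, the count falls from $\cO(1/\epsilon)$ to $\cO(\epsilon^{-5/6})$. Table~\ref{tab} gives the comparison.

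\begin{table}[h]
\centering
\caption{Leading-order cost of reaching $\|\nabla\cL\|^2\le\epsilon$ with constant probability.}\label{tab}
\begin{tabular}{lll}
\toprule
Method & Uploads & Episodes (total)\\
\midrule
LAPG \cite{lapg} & $M/\epsilon$; $1/\epsilon$ with a dominant learner & $\tilde\cO(M/\epsilon^{2})$\\
Momentum-based federated PG \cite{wang,yue} & $M/\epsilon$ & $\tilde\cO(\epsilon^{-3/2})$\\
SPIDER, PAGE \cite{spider,page} & $M+\sqrt M/\epsilon$ & exact gradients\\
PAPG (Theorems \ref{t1} and \ref{t2}) & $\min\{\Me,1/\epsilon\}^{2/3}\epsilon^{-5/6}$ & $\cO(\epsilon^{-3/2})$\\
Lower bound, equal weights (Theorem \ref{t3}) & $\tilde\Omega(\min\{M,1/\epsilon\}^{2/3}\epsilon^{-5/6})$ & exact gradients\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}
\textbf{PG methods.} Recursive variance reduction \cite{spider} and importance weighting \cite{papini} together give the episode complexity $\cO(\epsilon^{-3/2})$ \cite{xu}. The weights can be controlled by limiting how far the policy moves \cite{tsivr}, and a geometric horizon removes the truncation bias \cite{zkzb}. We use all of these devices. The exponent $3/2$ is not new.

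\textbf{Distributed RL.} Federated PG methods with momentum attain that episode complexity in about $1/\epsilon$ rounds, with every learner uploading in every round \cite{wang,yue}. The method of \cite{wang} also allows the learners' dynamics to differ, which ours does not. Common dynamics with private rewards are considered in \cite{zhu}, where faster rates are obtained under gradient domination.

\textbf{Communication-efficient learning.} If an upload is viewed as a query to one term of a finite sum, SPIDER and PAGE need $\cO(M+\sqrt M/\epsilon)$ uploads \cite{spider,page}. Peng, Tang, and Jia \cite{peng} proved that this is optimal for generic smooth terms, and $\Omega(1/\epsilon)$ holds already for $M=1$ \cite{carmon}. Smaller exponents are available when higher derivatives are Lipschitz \cite{guilty,jiang}, which we do not assume. Control variates have been learned by sketching \cite{jac} and by regression \cite{nobile}, and Hessian models have been learned online \cite{jiang}. Our predictor is a least-mean-squares (LMS) rule on functions of the trajectory, analyzed by the classical potential argument of \cite{clw}. Our lower bound borrows the sign-symmetric chain of \cite{carmon}, and the idea in \cite{peng} of giving each term only a weak share of a hidden direction.

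\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The supremum of $|f|$, $\|\nabla f\|$, and $\|\nabla^2f\|$ is denoted by $\|f\|_{C^2}$. A tilde hides powers of $\log(M/\epsilon)$.

\section{Distributed Reinforcement Learning}
This section states the problem and writes the policy gradient as a linear measurement.

\subsection{Problem statement}
Following \cite{lapg}, consider an MDP with initial distribution $\rho$, discount factor $\gamma\in(0,1)$, and losses $\ell_1,\dots,\ell_M$. Only learner $m$ observes $\ell_m$. For a policy $\pi(a|s;\bt)$ with $\bt\in\R^d$, the objective is
\begin{equation}
\cL(\bt):=\sum_{m=1}^M\cL_m(\bt),\qquad \cL_m(\bt):=\E\Big[\sum_{t\ge0}\gamma^t\ell_m(s_t,a_t)\Big].
\end{equation}
In multi-agent RL, $s_t$ is the global state and $a_t$ the joint action. In parallel RL, each learner runs a copy of the MDP. A point is \emph{$\epsilon$-stationary} if $\|\nabla\cL(\bt)\|^2\le\epsilon$. An \emph{upload} is one vector in $\R^d$ sent by one learner. As in \cite{lapg}, communication is measured by the number of uploads.

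\noindent\textbf{Assumption 1:} \emph{$\ell_m(s,a)\in[0,\bar\ell_m]$ for all $(s,a)$, where $\bar\ell_m>0$.}

\noindent\textbf{Assumption 2:} \emph{$\log\pi(a|s;\cdot)$ is twice continuously differentiable, and there are $G,F>0$ with $\|\nabla\log\pi\|\le G$ and $\|\nabla^2\log\pi\|\le F$ everywhere.}

These are the assumptions of \cite{lapg}. There, the Hessian bound is stated entrywise and used as a bound on the matrix norm. We state it in the second form, which follows from the first with $dF$ in place of $F$. Define
\begin{equation}
b_m:=\frac{\bar\ell_m}{1-\gamma},\quad B:=\sum_mb_m,\quad w_m:=\frac{b_m}{B},\quad \kappa^2:=\frac{F}{1-\gamma}+\frac{G^2}{(1-\gamma)^2},\quad L:=\kappa^2B .
\end{equation}
For $\gamma\ge1/2$, $L$ is within a factor of two of the smoothness constant in \cite{lapg}.

\subsection{Policy gradient methods}
An \emph{episode} is a trajectory $\cT=(s_0,a_0,\dots,s_{H-1},a_{H-1})$ whose length is drawn independently with $\PP(H=h)=(1-\gamma)\gamma^{h-1}$, $h\ge1$. Set $R_m(\cT):=\ell_m(s_{H-1},a_{H-1})/(1-\gamma)\in[0,b_m]$. Then $\cL_m(\bt)$ is the mean of $R_m$ under the policy with parameter $\bt$.

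Fix an \emph{anchor} $\bt^0$. Let $\E_0$ denote expectation over one episode of the anchor policy, and let $\|f\|_0^2:=\E_0\|f(\cT)\|^2$. Define
\begin{equation}
W_{\bt}(\cT):=\prod_{t<H}\frac{\pi(a_t|s_t;\bt)}{\pi(a_t|s_t;\bt^0)},\qquad \bp_{\bt}(\cT):=\nabla W_{\bt}(\cT).
\end{equation}
The feature $\bp_{\bt}(\cT)$ can be computed without knowing any loss or transition probability.

\begin{lemma}[smoothness of the features]\label{l1}
Under Assumptions 1 and 2, for all $\bt,\bt'$ within distance $1/(70\kappa)$ of $\bt^0$,
\begin{equation}\label{feat}
\nabla\cL_m(\bt)=\E_0[R_m\bp_{\bt}],\qquad \|\bp_{\bt^0}\|_0^2\le2\kappa^2,\qquad \|\bp_{\bt}-\bp_{\bt'}\|_0\le70\kappa^2\|\bt-\bt'\|.
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{a1}.\end{IEEEproof}

Near the anchor, all gradients of learner $m$ are thus determined linearly by the single function $R_m$, whose norm is at most $b_m$.

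\section{Predictively Aggregated Policy Gradient}
PAPG runs $J$ epochs of $K$ steps. An epoch starts at its anchor $\bt^0$, and all of its episodes are drawn from the anchor policy. The controller maintains an estimate $\bv_m^k$ of $\nabla\cL_m(\bt^k)$ for each learner and takes the normalized step
\begin{equation}\label{step}
\bt^{k+1}=\bt^k-\alpha\frac{\bv^k}{\|\bv^k\|},\qquad \bv^k:=\sum_m\bv_m^k,\qquad \alpha:=\frac1{70\kappa K},
\end{equation}
with no move if $\bv^k=\mathbf0$. Lemma~\ref{l1} therefore applies throughout the epoch. With $\bp^k:=\bp_{\bt^k}$ and $\bD^k:=\bp^k-\bp^{k-1}$, it gives
\begin{equation}\label{incr}
\nabla\cL_m(\bt^k)-\nabla\cL_m(\bt^{k-1})=\E_0[R_m\bD^k],\qquad \|\bD^k\|_0\le\beta:=\kappa/K .
\end{equation}

\textbf{Upload rates.} Learner $m$ will upload about $n_m$ times per epoch, where $\lambda>0$ and the $n_m$ are defined by
\begin{equation}\label{rates}
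n_m:=\min\Big\{\frac{w_m}\lambda,\sqrt{\frac{w_m}\lambda}\Big\},\qquad U:=\sum_mn_m,\qquad \lambda^2U=\frac1{K^2}.
\end{equation}
The solution is unique because $\lambda^2U$ is continuous and strictly increasing in $\lambda$, with range $(0,\infty)$. Since $U\le1/\lambda$, we have $\lambda\ge K^{-2}$. Consequently,
\begin{equation}\label{facts}
\max\{n_m,n_m^2\}=\frac{w_m}\lambda\le w_mK^2,\qquad \frac{w_m^2}{\max\{n_m,n_m^3\}}=\lambda^2n_m .
\end{equation}
In particular, $n_m\le K$. Call learner $m$ \emph{heavy} if $n_m\ge1$ and \emph{light} otherwise. Set
\[
p_m:=n_m/K,\qquad N_m:=\lceil n_m\rceil,\qquad \tau_m:=\lceil K/n_m\rceil,\qquad S_m:=\lceil w_mK^2\rceil .
\]
Below, $\hE_N$ denotes an average over $N$ fresh episodes, and all coin flips are independent.

\textbf{Initialization.} A heavy learner uploads $\bv_m^0=\bg_m^0:=\hE_{S_m}[R_m\bp^0]$. A light learner uploads $\hE_1[R_m\bp^0]$ with probability $n_m$. In that case $\bv_m^0$ is this vector divided by $n_m$, and otherwise $\bv_m^0=\mathbf0$. The controller also keeps a model $h_m^k$ of the function $R_m$, starting from $h_m^1=0$.

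\textbf{Prediction.} At step $k\ge1$, learner $m$ is \emph{probed} with probability $p_m$. If so, it uploads the first average in
\begin{equation}\label{probe}
\br_m^k:=\hE_{N_m}[R_m\bD^k]-\hE_{N_m}[h_m^k\bD^k],
\end{equation}
and the controller computes the second from separate episodes. Otherwise $\br_m^k:=\mathbf0$. The controller then sets
\begin{align}
\bv_m^k&=\bv_m^{k-1}+\hE_K[h_m^k\bD^k]+\br_m^k/p_m,\label{vup}\\
h_m^{k+1}(\cT)&={\rm clip}_{[0,b_m]}\big(h_m^k(\cT)+\beta^{-2}\langle\br_m^k,\bD^k(\cT)\rangle\big).\label{hup}
\end{align}
One batch of $K$ episodes serves all $m$ in \eqref{vup}. The middle term of \eqref{vup} predicts the increment \eqref{incr}, and the last term removes the bias of the prediction.

\textbf{Refresh.} If learner $m$ is heavy and $k\ge1$ is a multiple of $\tau_m$, it also uploads the average in
\begin{equation}\label{refresh}
\bg_m^k:=\bg_m^{k-\tau_m}+\hE_{\lceil S_m\tau_m/K\rceil}\big[R_m(\bp^k-\bp^{k-\tau_m})\big],
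\end{equation}
and the controller overwrites $\bv_m^k$ with $\bg_m^k$. Algorithm~\ref{alg} collects these steps.

\begin{algorithm}[h]
\caption{PAPG for distributed RL}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $K$, $J$, and an initial point $\bt^0$.
\For{each of $J$ epochs}
\State Controller broadcasts the anchor $\bt^0$ and initializes $\bv_m^0$, $\bg_m^0$, and $h_m^1$.
\State Controller computes $\bt^1$ by \eqref{step}.
\For{$k=1,\dots,K-1$}
\State Probed learners upload, and the controller applies \eqref{probe}--\eqref{hup}.
\State Heavy learners with $\tau_m\mid k$ upload, and the controller applies \eqref{refresh}.
\State Controller computes $\bt^{k+1}$ by \eqref{step}.
\EndFor
\State $\bt^K$ becomes the next anchor.
\EndFor
\State \textbf{Output:} $\hat\bt$, drawn uniformly from the $JK$ iterates $\bt^0,\dots,\bt^{K-1}$ of all epochs.
\end{algorithmic}
\end{algorithm}

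The model $h_m^k$ need not approach $R_m$. It only has to predict the increments along the path that the iterates take.

\begin{lemma}[prediction error]\label{l2}
In every epoch and for every $m$,
\begin{equation}
\sum_{k=1}^{K-1}\E\big\|\E_0[(R_m-h_m^k)\bD^k]\big\|^2\le\frac{3\beta^2b_m^2}{p_m}.
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{a2}.\end{IEEEproof}

Reusing a stale gradient corresponds to $h_m^k=0$, for which the bound would be $K\beta^2b_m^2$. Learning gains a factor of order $Kp_m=n_m$, and this factor is the source of the improved exponent.

\begin{lemma}[tracking error]\label{l3}
In every epoch,
\begin{equation}
\frac1K\sum_{k=0}^{K-1}\E\|\bv^k-\nabla\cL(\bt^k)\|^2\le\frac{9\kappa^2B^2}{K^2}.
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{a3}.\end{IEEEproof}

\begin{remark}[PAPG implementation]\label{r1}
The controller evaluates $h_m^k$ on an episode by replaying the stored updates \eqref{hup}. It needs states and actions but no loss values. If it cannot observe episodes, one learner can do its work while the controller relays messages. That learner uploads the anchor once per epoch, and at most two parameter vectors, addressed to the recipient, per request. This raises the bound $3JU$ of Theorem~\ref{t2} to $10JU$. The order of the bound therefore does not require a controller with access to the environment.
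\end{remark}

\begin{remark}[different initial distributions]
Suppose learner $m$ starts from $\rho_m\le C_m\rho$, where $\rho$ is the distribution used for the controller's episodes. Replace $b_m$ by $C_mb_m$, and replace $R_m$ by $R_m\,d\rho_m/d\rho$ in the analysis. The learner's unchanged sample averages have the required means and second-moment bounds, so Theorems~\ref{t1} and \ref{t2} continue to hold. We make no claim for unrelated initial distributions.
\end{remark}

\section{Main Results}
This section bounds the cost of PAPG and then gives the matching lower bound. Since $\|\nabla\cL\|\le\sqrt2\kappa B$ everywhere by Lemma~\ref{l1}, we restrict attention to $0<\epsilon\le\kappa^2B^2$. Let $\Delta\in(0,B]$ bound the gap between the initial objective value and $\inf\cL$. The choice $\Delta=B$ is always valid. Set
\begin{equation}\label{par}
K:=\lceil14\kappa B/\sqrt\epsilon\,\rceil,\qquad J:=\lceil140K\Delta/B\rceil .
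\end{equation}

\begin{theorem}[iteration and episode complexity]\label{t1}
Under Assumptions 1 and 2, PAPG with \eqref{par} satisfies $\E\|\nabla\cL(\hat\bt)\|\le\sqrt\epsilon/2$. Hence $\hat\bt$ is $\epsilon$-stationary with probability at least $1/2$. The number of steps is $JK=\cO(K+L\Delta/\epsilon)$. In expectation, learner $m$ uses at most $7w_mJK^2$ episodes and the controller uses at most $3JK^2$, for a total of $\cO((BL/\epsilon)^{3/2})$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{a4}.\end{IEEEproof}

PAPG thus keeps the $\cO(1/\epsilon)$ iteration complexity of LAPG and uses fewer episodes. Its communication is governed by $U$.

\begin{lemma}[uploads per epoch]\label{l4}
Learner $m$ makes at most $3n_m$ uploads per epoch in expectation. Moreover,
\begin{equation}
K^{2/3}\le U\le\min\{(\Me K)^{2/3},K^2\},
\end{equation}
with equality on the right when all $w_m$ are equal.
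\end{lemma}
\begin{IEEEproof}See Appendix~\ref{a5}.\end{IEEEproof}

\begin{theorem}[communication complexity]\label{t2}
Under Assumptions 1 and 2, the expected number of uploads of PAPG with \eqref{par} is at most
\begin{equation}\label{main}
3JU=\cO\bigg(\Big(1+\frac{\kappa\Delta}{\sqrt\epsilon}\Big)\min\Big\{\Me,\frac{BL}\epsilon\Big\}^{2/3}\Big(\frac{BL}\epsilon\Big)^{1/3}\bigg).
\end{equation}
If $\lceil\log_2(1/\delta)\rceil$ independent runs are made, then with probability at least $1-2\delta$ some iterate is $\epsilon$-stationary and at most $6JU\lceil\log_2(1/\delta)\rceil$ uploads are used.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{a5}.\end{IEEEproof}

The second statement uses the success criterion of \cite{lapg}. It costs a factor $\log(1/\delta)$ in uploads, which LAPG pays only in episodes.

In the example of \cite{lapg}, one learner has weight close to one and the others have weight $\cO(M^{-2})$. Then $\Me=\cO(1)$, and \eqref{main} is $\cO(\epsilon^{-5/6})$. With equal weights and $M\le1/\epsilon$, it is $\cO(M^{2/3}\epsilon^{-5/6})$, which is below the optimal finite-sum rate $\sqrt M/\epsilon$ by a factor $(M\epsilon)^{-1/6}$. This is consistent with \cite{peng,carmon}, where the algorithm has no access to a representation such as \eqref{feat}.

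For the lower bound, we consider two classes of randomized protocols. Both know the dynamics and the policy class, and the controller outputs one point.
\begin{itemize}
\item In a \emph{polling protocol}, the controller adaptively chooses any learner $m$ and any $\bt\in\R^d$. It receives the exact pair $(\cL_m(\bt),\nabla\cL_m(\bt))$ at the cost of one upload. This is the query model of \cite{peng}.
\item An \emph{event-triggered protocol} has at most $(MK)^{10}$ rounds. In each round, the controller broadcasts a point, and every learner obtains its own exact value and gradient there at no cost. Based on everything it has received, the learner decides whether to upload and what. It has no other access to its loss. LAPG with exact gradients is of this form.
\end{itemize}

\begin{theorem}[lower bound]\label{t3}
For all $G,F>0$ and $\gamma\in(0,1)$, there is a constant $C_\star$ with the following property. Fix any $M$, $\bar\ell_1,\dots,\bar\ell_M$, and $\epsilon\le\kappa^2B^2$. Define $K$ and $U$ by \eqref{par} and \eqref{rates}, and let $\Lambda:=\lceil C_\star\ln(MK)\rceil$. Suppose a protocol outputs an $\epsilon$-stationary point with probability at least $1/2$ on every finite MDP and policy class satisfying Assumptions 1 and 2. Then its worst-case expected number of uploads is at least
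\begin{enumerate}
\item[i)] $\lfloor KU/\Lambda^{81}\rfloor$, if it is a polling protocol;
\item[ii)] $\lfloor K^{5/3}/\Lambda^{81}\rfloor$, if it is an event-triggered protocol.
\end{enumerate}
Instances with $d\le1+K^{5/3}$ suffice.
\end{theorem}
\begin{IEEEproof}See Appendices~\ref{a6} and \ref{a7}.\end{IEEEproof}

We have not tried to reduce the power of $\Lambda$. The analysis of PAPG remains valid when each uploaded average is replaced by its mean, which takes at most two polls to obtain. Since $J\le140K$, the minimax polling complexity is $\tilde\Theta(KU)$ for every profile of loss magnitudes. For equal weights, it is $\tilde\Theta(\min\{M,1/\epsilon\}^{2/3}\epsilon^{-5/6})$.

\section{Conclusions}
When learners share their dynamics, a controller can use uploaded policy gradients to predict later ones. This lowers the upload complexity from order $1/\epsilon$ to order $\epsilon^{-5/6}$, and the resulting dependence on the accuracy and on the heterogeneity is optimal, up to logarithms, for polling protocols. For event-triggered protocols, the exponent of $\epsilon$ is settled but the dependence on $M$ is open. The lower bounds do not cover protocols that transmit raw losses or optimize locally between uploads.

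\appendix
\subsection{Proof of Lemma~\ref{l1}}\label{a1}
Let $\bar\gamma:=1-\gamma$ and $x:=e^{-\bar\gamma/2}$. Then $\gamma e^{\bar\gamma/2}\le x$ and $1-x\ge0.39\bar\gamma$. For integers $j\ge0$,
\begin{equation}\label{mom}
\E[H^je^{\bar\gamma H/2}]\le\bar\gamma e^{1/2}\sum_{h\ge1}h^jx^{h-1}\le\frac{\bar\gamma e^{1/2}j!}{(1-x)^{j+1}}\le\frac{e^{1/2}j!}{0.39^{j+1}\bar\gamma^{j}} .
\end{equation}
This is at most $(8/\bar\gamma)^2$ for $j=2$, and at most $(70/\bar\gamma^2)^2$ for $j=4$.

If $\|\bt-\bt^0\|\le1/(4\kappa)$, then $G\|\bt-\bt^0\|\le\bar\gamma/4$, and so $W_{\bt}\le e^{\bar\gamma H/4}$. Assumption 2 also gives
\[
\|\nabla W_{\bt}\|\le GHW_{\bt},\qquad \|\nabla^2W_{\bt}\|\le(FH+G^2H^2)W_{\bt}.
\]
By \eqref{mom}, we may differentiate $\cL_m(\bt)=\E_0[R_mW_{\bt}]$ under the expectation, which proves the first claim. At the anchor $W=1$, so $\|\bp_{\bt^0}\|_0^2\le G^2\E H^2\le2\kappa^2$. Integrating the Hessian bound along the segment from $\bt'$ to $\bt$ and using \eqref{mom} gives
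\[
\|\bp_{\bt}-\bp_{\bt'}\|_0\le(8F/\bar\gamma+70G^2/\bar\gamma^2)\|\bt-\bt'\|\le70\kappa^2\|\bt-\bt'\|.
\]

\subsection{Proof of Lemma~\ref{l2}}\label{a2}
We drop the index $m$. Let $\E_k$ denote expectation given the history before the coins and episodes of step $k$. This history determines $\bt^k$, $\bD^k$, and $h^k$. Define $A_kf:=\E_0[f\bD^k]$. By Cauchy--Schwarz, $A_k$ has operator norm at most $\beta$, and its adjoint is $A_k^*\br=\langle\br,\bD^k\rangle$. Let $u^k:=R-h^k$, so that $|u^k|\le b$.

Given the history and the event that the learner is probed,
\begin{equation}\label{noise}
\br^k=A_ku^k+\bxi,\qquad \E\bxi=\mathbf0,\qquad \E\|\bxi\|^2\le2\beta^2b^2/N,
\end{equation}
because $R$ and $h^k$ take values in $[0,b]$ and the two batches are independent. Clipping cannot increase the pointwise distance to $R$. Therefore
\[
\|u^{k+1}\|_0^2\le\|u^k-\beta^{-2}A_k^*\br^k\|_0^2\le\|u^k\|_0^2-2\beta^{-2}\langle A_ku^k,\br^k\rangle+\beta^{-2}\|\br^k\|^2 .
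\]
Taking expectations with \eqref{noise} gives
\[
\E_k\|u^{k+1}\|_0^2\le\|u^k\|_0^2-p\beta^{-2}\|A_ku^k\|^2+2pb^2/N .
\]
Sum over $k$, and use $\|u^1\|_0\le b$ and $Kp\le N$. This yields $p\beta^{-2}\sum_k\E\|A_ku^k\|^2\le3b^2$.

\subsection{Proof of Lemma~\ref{l3}}\label{a3}
Fix $k$. Let $k_m$ be the largest multiple of $\tau_m$ not exceeding $k$. It is deterministic, and it equals $0$ for a light learner. Put $\bze_m^j:=\br_m^j/p_m-A_ju_m^j$. By \eqref{incr} and \eqref{vup},
\begin{equation}\label{dec}
\bv^k-\nabla\cL(\bt^k)=\sum_m\big(\bv_m^{k_m}-\nabla\cL_m(\bt^{k_m})\big)+\sum_m\sum_{j=k_m+1}^k\bze_m^j+\sum_{j=1}^k(\hE_K-\E_0)\Big[\bD^j\sum_{m:\,k_m<j}h_m^j\Big].
\end{equation}
For a heavy learner, expand the first term by \eqref{refresh} into the errors of its separate batches. Every resulting summand of \eqref{dec} is generated at one step and has mean zero given the history before that step. Summands generated at the same step use different coins and episodes, so they are conditionally independent. All summands are therefore orthogonal, and their second moments add.

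\emph{Controller batches.} Each of the at most $K$ terms of the last sum has second moment at most $B^2\beta^2/K$. Their total is at most $\kappa^2B^2/K^2$.

\emph{Refreshes of heavy learners.} The initial batch contributes at most $2\kappa^2b_m^2/S_m$. There are at most $K/\tau_m$ later batches, each contributing at most $b_m^2(\tau_m\beta)^2K/(S_m\tau_m)$. The total for learner $m$ is at most $3\kappa^2b_m^2/S_m\le3w_m\kappa^2B^2/K^2$. Summing over $m$ gives at most $3\kappa^2B^2/K^2$.

\emph{Probes of heavy learners.} By \eqref{noise}, every learner satisfies
\begin{equation}\label{zeta}
\E_j\|\bze_m^j\|^2\le p_m^{-1}\big(\|A_ju_m^j\|^2+2\beta^2b_m^2/N_m\big).
\end{equation}
Lemma~\ref{l2} and $K/N_m\le1/p_m$ give $\sum_j\E\|\bze_m^j\|^2\le5\beta^2b_m^2/p_m^2=5\kappa^2b_m^2/n_m^2$. A given $\bze_m^j$ appears in \eqref{dec} for at most $\tau_m-1\le K/n_m$ values of $k$. Averaged over $k$, the contribution of learner $m$ is at most $5\kappa^2b_m^2/n_m^3$.

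\emph{Light learners.} The initialization contributes at most $2\kappa^2b_m^2/n_m$. Since $\|A_ju_m^j\|\le\beta b_m$, inequality \eqref{zeta} bounds the contribution of the probes by $3K\beta^2b_m^2/p_m=3\kappa^2b_m^2/n_m$.

By \eqref{facts} and \eqref{rates}, the last two groups add up to at most
\[
5\kappa^2B^2\sum_m\frac{w_m^2}{\max\{n_m,n_m^3\}}=5\kappa^2B^2\lambda^2U=\frac{5\kappa^2B^2}{K^2}.
\]
Adding the first two groups proves the lemma.

\subsection{Proof of Theorem~\ref{t1}}\label{a4}
By Lemma~\ref{l1}, $\nabla\cL$ is $70L$-Lipschitz on the ball that contains the epoch. Let $E_k:=\|\bv^k-\nabla\cL(\bt^k)\|$. Then
\[
\langle\nabla\cL(\bt^k),\bv^k/\|\bv^k\|\rangle\ge\|\bv^k\|-E_k\ge\|\nabla\cL(\bt^k)\|-2E_k .
\]
This also holds for $\bv^k=\mathbf0$ if the left side is read as $0$. Hence
\[
\cL(\bt^{k+1})\le\cL(\bt^k)-\alpha\|\nabla\cL(\bt^k)\|+2\alpha E_k+35L\alpha^2 .
\]
Sum over all $JK$ steps, and apply Lemma~\ref{l3} with Jensen's inequality:
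\[
\E\|\nabla\cL(\hat\bt)\|\le\frac{70\kappa\Delta}J+\frac{6\kappa B}K+\frac{\kappa B}{2K}\le\frac{7\kappa B}K\le\frac{\sqrt\epsilon}2 .
\]
Markov's inequality gives the probability bound.

It remains to count the episodes in one epoch. By \eqref{facts}, the probes of learner $m$ use at most $n_mN_m\le2w_mK^2$ episodes in expectation. The controller uses as many for each $m$, and at most $K^2$ more in \eqref{vup}. A heavy learner has $w_mK^2\ge n_m\ge1$, so its initialization and refreshes use at most $2S_m+n_m\le5w_mK^2$ episodes.

\subsection{Proofs of Lemma~\ref{l4} and Theorem~\ref{t2}}\label{a5}
Learner $m$ is probed at most $Kp_m=n_m$ times per epoch in expectation. A heavy learner makes $\lceil K/\tau_m\rceil\le2n_m$ other uploads, and a light learner makes $n_m$ in expectation.

By \eqref{rates}, $\lambda^{-1}=K\sqrt U$. Substituting this into $U\le\lambda^{-1}$ gives $U\le K^2$. Substituting it into $U\le\sqrt{\Me/\lambda}$ gives $U\le(\Me K)^{2/3}$. With equal weights, one of these two inequalities is an equality. The map $x\mapsto\min\{x,\sqrt x\}$ is subadditive, so $U\ge\min\{\lambda^{-1},\lambda^{-1/2}\}$. The same substitution then gives $U\ge\min\{K^2,K^{2/3}\}=K^{2/3}$. This proves Lemma~\ref{l4}.

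The bound \eqref{main} follows because $K^2=\Theta(BL/\epsilon)$. With $r:=\lceil\log_2(1/\delta)\rceil$ runs, all runs fail with probability at most $2^{-r}\le\delta$. The number of uploads is a sum of independent Bernoulli variables with mean at most $3JUr$. By the Chernoff bound, it exceeds $6JUr$ with probability at most $e^{-JUr}\le\delta$.

\subsection{Preliminary lemmas for the lower bound}\label{a6}
The hard objective is a chain of links, each with a hidden key, and every nearly stationary point nearly encodes the last key. Lemma~\ref{l2} limits how many links can be hidden near one anchor. The links are therefore grouped into stages, and one coordinate of $\bt$ selects the stage on which the policy acts.

From now on, $C$ denotes universal constants, and $C_\star$, and hence $\Lambda$, is taken large enough. The first lemma realizes functions as RL objectives. Its proof uses the Riesz product of Salem and Zygmund \cite{sz}.

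\begin{lemma}[realization]\label{l5}
Let $(\nu_a(\bt))_a$ be a positive probability vector on a finite set of modes, with $\|\nabla\log\nu_a\|\le1$ and $\|\nabla^2\log\nu_a\|\le2$. For each mode $a$, let $(\psi_{a,c})_c$ be finitely many smooth functions such that $\|\sum_cs_c\psi_{a,c}\|_{C^2}\le1/2$ for all signs $s_c=\pm1$. There are finite dynamics and a policy class satisfying Assumption 2 with constants $(2,4)$, with the following property. For any $\bar\ell>0$ and any coefficients with $\sum_cu_{a,c}^2\le1$ for each $a$, some loss with values in $[0,\bar\ell]$ has the objective
\[
\bar\ell\Big(\frac12+\frac14\sum_a\nu_a(\bt)\sum_cu_{a,c}\psi_{a,c}(\bt)\Big).
\]
\end{lemma}
\begin{IEEEproof}
The initial state is a uniform sign array $s=(s_{a,c})$. Let $f_{a,s}:=\sum_cs_{a,c}\psi_{a,c}$. The policy takes action $(a,\pm)$ with probability $\nu_a(1\pm f_{a,s})/2$. The process then enters an absorbing state with zero loss and a uniform policy. The gradient and Hessian of $\log(1\pm f_{a,s})$ have norms at most $1$ and $2$, which gives Assumption 2.

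Let $Z_a(s):={\rm Im}\prod_c(1+\sqrt{-1}\,u_{a,c}s_{a,c})$. Then $|Z_a|\le e^{1/2}<2$ and $\E[Z_as_{a,c}]=u_{a,c}$. Give action $(a,\pm)$ the loss $\bar\ell(1/2\pm Z_a(s)/4)$. Its mean is $\bar\ell(1/2+\frac14\sum_a\nu_a\E[Z_af_{a,s}])$, as required.
\end{IEEEproof}

A \emph{key} is a vector $\by\in\{0,\pi/100,\dots,99\pi/100\}^\Lambda$. Let $\vartheta:=\pi/800$. A point $\bx\in\R^\Lambda$ \emph{hits} $\by$ if ${\rm dist}(x_l-y_l,\pi\mathbb Z)\le3\vartheta$ for at least $2\Lambda/5$ indices $l$. Define
\[
\be(\bx):=(\cos x_l,\sin x_l)_{l\le\Lambda}\in\R^{2\Lambda},\qquad P_{\by}(\bx):=\langle\be(\by),\be(\bx)\rangle=\sum_l\cos(x_l-y_l).
\]

\begin{lemma}[one link]\label{l6}
There is a set $\cC$ of at least $e^{\Lambda/400}$ keys such that no point hits more than two of them. For each key $\by$, there are smooth functions $\Gamma_{\by}:\R^\Lambda\to[0,1]$ and $S_{\by}:\R^\Lambda\to\R$ such that:
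\begin{enumerate}
\item[a)] $P_{\by}$, $\Gamma_{\by}$, and $S_{\by}$ have $C^2$ norm at most $C\Lambda$;
\item[b)] $\Gamma_{\by}$ and $S_{\by}$ vanish in a neighborhood of every point that does not hit $\by$;
\item[c)] if $\Gamma_{\by}(\bx)<1$ and $a,b\ge0$, then $\|\nabla(aP_{\by}+bS_{\by})(\bx)\|\ge(a+b\,\mathbf 1\{\Gamma_{\by}(\bx)>0\})\sin\vartheta$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
By Hoeffding's inequality, the fraction of keys that agree with a given key in more than $\Lambda/20$ places is at most $e^{-2(0.04)^2\Lambda}\le e^{-\Lambda/400}$. Greedy selection gives a set $\cC$ of the stated size in which any two keys agree in at most $\Lambda/20$ places. Since $6\vartheta<\pi/100$, an index can count toward hitting two keys only if they agree there. Hitting three keys would thus require at least $6\Lambda/5-3\Lambda/20>\Lambda$ indices.

Let ${\rm r}_{[a,b]}$ be a smooth nondecreasing ramp that equals $0$ up to $a$ and $1$ from $b$ on, obtained by rescaling one fixed function. With $c_l:=\cos(x_l-y_l)$, set
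\begin{gather*}
\Gamma_{\by}:=\prod_l{\rm r}_{[\cos2\vartheta,\cos\vartheta]}(|c_l|),\qquad
\Psi_\pm:={\rm r}_{[2\Lambda/5,\Lambda/2]}\Big(\sum_l{\rm r}_{[\cos3\vartheta,\cos2\vartheta]}(\pm c_l)\Big),\\
S_{\by}:=\Psi_+\cdot(\Lambda+P_{\by})-\Psi_-\cdot(\Lambda-P_{\by}).
\end{gather*}
The first and second partial derivatives of $\Gamma_{\by}$ are bounded by $C$. Also, $\|\nabla\Psi_\pm\|\le C/\sqrt\Lambda$ and $\|\nabla^2\Psi_\pm\|\le C/\Lambda$. This gives a). The points that do not hit $\by$ form an open set on which $\Gamma_{\by}=\Psi_\pm=0$, which gives b).

As functions of $c_l$, $\Psi_+$ is nondecreasing and $\Psi_-$ is nonincreasing. Since $|P_{\by}|\le\Lambda$, it follows that $\partial S_{\by}/\partial c_l\ge\Psi_++\Psi_-\ge0$. If $\Gamma_{\by}>0$, then every $|c_l|$ exceeds $\cos2\vartheta$. At least half of the $c_l$ have the same sign, so in that case $\Psi_++\Psi_-\ge1$. If $\Gamma_{\by}<1$, some $l$ has $|\sin(x_l-y_l)|>\sin\vartheta$. The derivative of $aP_{\by}+bS_{\by}$ in this $x_l$ has modulus $|\sin(x_l-y_l)|(a+b\,\partial S_{\by}/\partial c_l)$, which proves c).
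\end{IEEEproof}

We now assemble $I\ge2$ stages of $n\ge1$ links each, where $1+\ln n\le\Lambda$. The parameter $\bt$ consists of a scalar $t$ and blocks $\bx_{j,i}\in\R^\Lambda$ for $1\le j\le I$ and $1\le i\le n$. Link $(j,i)$ has a key $\by_{j,i}\in\cC$. Let $P_{j,i}$, $\Gamma_{j,i}$, and $S_{j,i}$ be the functions of this key evaluated at $i\bx_{j,i}$. We say that $\bt$ hits the link if $i\bx_{j,i}$ hits $\by_{j,i}$. Define
\[
g_j:=\Gamma_{j,1},\quad g_0:=1,\quad g_{I+1}:=0,\qquad T_{j,i}:=\Gamma_{j,i+1}\ \ (i<n),\quad T_{j,n}:=g_{j-1}+g_{j+1}.
\]

Two families of functions of $t$ are needed. Let $p:=I+2$, and let $\varsigma$ be the standard logistic density, which satisfies $|\varsigma'|,|\varsigma''|\le\varsigma$. For $0\le j\le I+1$, put
\[
q_j(t):=\sum_{a\in\mathbb Z}\int_{-1/2}^{1/2}\varsigma(t-j-ap+u)\,du .
\]
Then $\sum_jq_j=1$ and $|q_j'|,|q_j''|\le q_j$. Moreover, $q_j(t)\ge\varsigma(3/2)>1/7$ whenever ${\rm dist}(t,j+p\mathbb Z)\le1$.

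Next, fix a smooth $\chi\ge0$ supported in $[-1,1]$ with $\sum_{r\in\mathbb Z}\chi(t-r)=1$. Let $\sigma_j$ be the function with values in $[0,1]$ whose derivative is $\sum_{a\in\mathbb Z}(-1)^a\chi(t-j-ap)$. The hard function is
\begin{equation}\label{hard}
\Phi:=\sum_{j=1}^Iq_j(t)\underbrace{\sum_{i=1}^n\frac{T_{j,i}P_{j,i}+\Lambda^3S_{j,i}}i}_{=:f_j}\;+\;\Lambda^6\sum_{j=0}^{I+1}\sigma_j(t)(2g_j-1)+\Lambda^8\sum_{j=1}^IS_{j,1}.
\end{equation}

\begin{lemma}[stationary points hit the last link]\label{l7}
If $\|\nabla\Phi(\bt)\|<c_0:=(\sin\vartheta)/7$, then $\bt$ hits link $(I,1)$.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: every $g_j$ is $0$ or $1$.} Suppose $0<g_j<1$, and consider the gradient in $\bx_{j,1}$. By Lemma~\ref{l6}c), the terms containing $P_{j,1}$ and $S_{j,1}$ contribute a vector of norm at least $\Lambda^8\sin\vartheta$. The block enters elsewhere only through $g_j$, whose coefficient has modulus at most $2\Lambda^6+\Lambda$. The gradient therefore has norm at least $\Lambda^8\sin\vartheta-C\Lambda^7\ge1$, a contradiction.

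\emph{Step 2: $t$ is next to a change in $(g_j)$.} Define signs $\eta_{j+ap}:=(-1)^a(2g_j-1)$ for $0\le j\le I+1$ and $a\in\mathbb Z$. With $r:=\lfloor t\rfloor$,
\[
\partial_t\Phi=\sum_{j=1}^Iq_j'f_j+\Lambda^6\big(\chi(t-r)\eta_r+\chi(t-r-1)\eta_{r+1}\big).
\]
Since $|f_j|\le C\Lambda^4(1+\ln n)$, the first sum has modulus at most $C\Lambda^5$. Hence $\eta_r\ne\eta_{r+1}$. By construction, $\eta_{I+1+ap}=\eta_{(a+1)p}$ for all $a$. Thus $r\equiv j'\pmod p$ for some $0\le j'\le I$ with $g_{j'}\ne g_{j'+1}$. Let $j\in\{j',j'+1\}$ be the index with $g_j=0$. If $j=I+1$, then $g_I=1$, and the claim follows from Lemma~\ref{l6}b). Otherwise $1\le j\le I$, $T_{j,n}\ge1$, and $q_j(t)\ge1/7$.

\emph{Step 3: the second case is impossible.} Let $i$ be the largest index with $\Gamma_{j,i}<1$, which exists because $\Gamma_{j,1}=0$. Then $T_{j,i}\ge1$. Consider the gradient in $\bx_{j,i}$, in which the factor $i$ from the chain rule cancels the factor $1/i$ in \eqref{hard}.

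If $\Gamma_{j,i}=0$, then $\nabla\Gamma_{j,i}=\mathbf0$ because $\Gamma_{j,i}\ge0$. Lemma~\ref{l6}c) then bounds the norm of the gradient below by $q_j\sin\vartheta\ge c_0$.

If $\Gamma_{j,i}>0$, then $i\ge2$. The only other term containing the block is $q_j\Gamma_{j,i}P_{j,i-1}/(i-1)$, whose gradient in the block has norm at most $Cq_j\Lambda^2$. The norm is thus at least $q_j((1+\Lambda^3)\sin\vartheta-C\Lambda^2)\ge c_0$. Both cases contradict the hypothesis.
\end{IEEEproof}

The last lemma splits a key among $M'$ learners. Let $\by$ be uniform on $\cC$. Independently, let $\bxi_1,\dots,\bxi_{M'}$ be independent standard Gaussian vectors in $\R^{2\Lambda}$, with average $\bar\bxi$. For an integer $1\le Q\le M'/2+1$, define the \emph{shares}
\begin{equation}\label{share}
\bz_m:=\frac1{M'}\Big(\be(\by)+\sqrt{\Lambda Q}\,(\bxi_m-\bar\bxi)\Big),\qquad\text{so that}\quad\sum_{m\le M'}\bz_m=\be(\by).
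\end{equation}

\begin{lemma}[few shares do not reveal a key]\label{l8}
A point computed from independent randomness and at most $Q-1$ adaptively chosen shares hits $\by$ with probability at most $4e^{-\Lambda/800}$.
\end{lemma}
\begin{IEEEproof}
Let $a:=Q-1$. For $a=0$, the probability is at most $2/|\cC|$. Otherwise, assume without loss of generality that exactly $a$ distinct shares are read. Given $\by$, the shares are exchangeable, so the observed sequence has the law of $(\bz_1,\dots,\bz_a)$ under any selection rule.

After multiplication by $M'$, this sequence is Gaussian with mean $\mathbf1\otimes\be(\by)$ and covariance $\Lambda Q\,\Sigma\otimes\mathbf I$, where $\Sigma:=\mathbf I_a-\mathbf1\mathbf1^\top/M'$. Its likelihood ratio with respect to the centered Gaussian with the same covariance has second moment
\[
\exp\Big(\frac{\|\be(\by)\|^2\,\mathbf1^\top\Sigma^{-1}\mathbf1}{\Lambda Q}\Big)=\exp\Big(\frac a{Q(1-a/M')}\Big)\le e^2 .
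\]
Under the centered law, the point is independent of $\by$ and hits it with probability at most $2/|\cC|$. Cauchy--Schwarz bounds the true probability by $e\sqrt{2/|\cC|}\le4e^{-\Lambda/800}$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{t3}}\label{a7}
If $K<\Lambda^{27}$, both bounds are zero because $U\le K^2$. Assume $K\ge\Lambda^{27}$. We first prove i).

\emph{Parameters.} Order the learners so that $w_1\ge\dots\ge w_M$. Since $U\le(1+\ln M)\max_m mn_m$, some $M'$ satisfies $M'n_{M'}\ge U/\Lambda$. Let $\omega:=M'w_{M'}\le1$. By \eqref{facts} and \eqref{rates},
\[
\frac{M'w_{M'}^2}{\max\{n_{M'},n_{M'}^3\}}=\lambda^2M'n_{M'}\ge\frac1{\Lambda K^2},\qquad\text{so}\qquad\max\{n_{M'},n_{M'}^3\}\le\frac{\Lambda(\omega K)^2}{M'} .
\]
It follows that
\begin{equation}\label{Ubd}
U\le\Lambda M'n_{M'}\le\Lambda^2\min\{(M'\omega K)^{2/3},(\omega K)^2\}.
\end{equation}
Together with $U\ge K^{2/3}\ge\Lambda^{18}$, this shows that $X:=\omega K/\Lambda^8\ge1$. Set
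\[
Q:=\lceil\min\{M',X^2\}/2\rceil,\qquad n:=\lfloor(X^2/Q)^{1/3}\rfloor,\qquad I:=\lfloor K/\Lambda^{13}\rfloor .
\]
Then $Q\le\min\{M',X^2\}$, $1\le n\le K^{2/3}$, and $d=1+\Lambda In\le1+K^{5/3}$. By \eqref{Ubd},
\begin{equation}\label{count}
nQ\ge\tfrac14\min\{(M'X)^{2/3},X^2\}\ge U/(4\Lambda^{18}).
\end{equation}

\emph{The random instance.} Independently for every link, draw a key and shares $\bz_{m,j,i}$ as in \eqref{share}, and put $\bz_{m,j,i}:=\mathbf0$ for $m>M'$. Obtain $\Phi_m$ from $w_m\Phi$ by replacing each $w_mP_{j,i}$ with $\langle\bz_{m,j,i},\be(i\bx_{j,i})\rangle$. Then $\sum_m\Phi_m=\Phi$. Define
\begin{equation}\label{inst}
\cL_m(\bt):=\bar\ell_m\Big(\frac12+\frac\mu{w_m}\Phi_m(c_1\bt)\Big),\qquad c_1:=\frac{\min\{G,\sqrt F\}}2,\quad\mu:=\frac{C_1}K,\quad C_1:=\frac{16\kappa}{(1-\gamma)c_0c_1}.
\end{equation}
Thus $\nabla\cL(\bt)=(1-\gamma)B\mu c_1\nabla\Phi(c_1\bt)$. Since $K\le15\kappa B/\sqrt\epsilon$, we have $(1-\gamma)B\mu c_1c_0>\sqrt\epsilon$. By Lemma~\ref{l7}, if $\bt$ is $\epsilon$-stationary, then $c_1\bt$ hits link $(I,1)$. The factor $c_1$ turns the constants $(2,4)$ of Lemma~\ref{l5} into constants at most $(G,F)$, and we suppress it from now on.

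\emph{Realization as an MDP.} Each Gaussian vector has norm above $4\sqrt\Lambda$ with probability at most $e^{-\Lambda}$, and there are at most $MK^2$ of them. Hence, with probability at least $9/10$,
\begin{equation}\label{good}
\|\bz_{m,j,i}\|/w_m\le9\Lambda\sqrt Q/\omega\qquad\text{for all }m,j,i.
\end{equation}
We show that Lemma~\ref{l5} realizes \eqref{inst} on this event. For each $0\le j\le I+1$, use a \emph{fine} mode with $\nu=q_j/2$ and a \emph{coarse} mode with $\nu=1/(2p)$.

For $1\le j\le I$, the fine mode has the following functions at level $i$, each divided by $\Lambda^4i^2$. Here $\by$ ranges over $\cC$, and $e_l$ over the coordinates of $\be$:
\begin{itemize}
\item $S_{\by}(i\bx_{j,i})$;
\item if $i<n$, the products $\Gamma_{\by}((i+1)\bx_{j,i+1})\,e_l(i\bx_{j,i})$;
\item if $i=n$, the products $\Gamma_{\by}(\bx_{j',1})\,e_l(n\bx_{j,n})$ for $j'\in\{j-1,j+1\}\cap[1,I]$, and also $e_l(n\bx_{1,n})$ when $j=1$.
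\end{itemize}
The fine modes $0$ and $I+1$ have no functions. By Lemma~\ref{l6}, all but $C\Lambda$ functions of one level vanish near any given point. A signed sum over level $i$ therefore has value, gradient, and Hessian bounded by $C\Lambda^{-2}$ times $i^{-2}$, $i^{-1}$, and $1$, respectively. Summing over $i$ bounds the value and the gradient by $C/\Lambda$. Each block occurs in at most two levels of the mode, so the Hessian of the sum has norm at most twice the largest Hessian norm of a level. The full signed sum thus has $C^2$ norm at most $1/2$.

The coarse mode $j$ has the function $\sigma_j$ and, for $1\le j\le I$, the functions $\sigma_j\Gamma_{\by}(\bx_{j,1})$ and $S_{\by}(\bx_{j,1})$ for $\by\in\cC$, all divided by $\Lambda^4$. Its signed sums have $C^2$ norm at most $C\Lambda^{-3}\le1/2$. None of these families depends on the random draw, so the dynamics and the policy reveal nothing about it.

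To represent $\mu\Phi_m/w_m$, the nonzero coefficients at level $i$ of a fine mode are $8\mu\Lambda^4i$ times $\Lambda^3$, and $8\mu\Lambda^4i$ times the entries of at most two copies of $\bz_{m,j,i}/w_m$. By \eqref{good} and $n^3Q\le X^2$, the coefficient vector of the mode has norm at most
\[
C\mu\Lambda^7\sqrt{n^3Q}/\omega\le CC_1/\Lambda\le1 .
\]
A coarse mode needs at most three nonzero coefficients, with total norm at most $C\mu p\Lambda^{12}\le CC_1/\Lambda\le1$. Lemma~\ref{l5} therefore applies.

\emph{Slow progress.} Number the $N:=In$ links in the order
\[
(1,n),\dots,(1,1),\ (2,n),\dots,(2,1),\ \dots,\ (I,n),\dots,(I,1).
\]
Let $\Phi_m^{(r)}$ be $\Phi_m$ with the functions $\Gamma$ and $S$ of all links numbered $r$ or higher replaced by zero. It has two properties.
\begin{itemize}
\item By Lemma~\ref{l6}b), it agrees with $\Phi_m$ near every point that hits no link numbered $r$ or higher.
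\item It depends only on the keys and shares of the links below $r$, and on learner $m$'s share of link $r$. Indeed, for a link $r'>r$, the factor $T$ is a sum of functions $\Gamma$ of links numbered at least $r'-1$, so it has been replaced by zero.
\end{itemize}

Consider a protocol that makes at most $N_0:=Q(N-1)$ polls. Split its polls into consecutive groups of $Q$, and simulate it by answering group $r$ with $\Phi_m^{(r)}$ in place of $\Phi_m$. In the simulation, a point polled in group $r$ is independent of the links above $r$. It depends on link $r$ only through at most $Q-1$ shares. The output is independent of link $N$.

Call the simulation \emph{bad} if, for some $r$, a poll in group $r$ hits a link numbered $r$ or higher, or if the output hits link $N$. By Lemma~\ref{l8} and a union bound, this has probability at most $4(N_0+1)Ne^{-\Lambda/800}\le1/10$. If the simulation is not bad, induction over the polls shows that it coincides with the real run. The real output then misses link $N=(I,1)$ and is not $\epsilon$-stationary. The protocol thus succeeds with probability at most $1/10$ over the draw and its own randomness.

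Now suppose a protocol succeeds with probability at least $1/2$ on every admissible instance, using at most $N_0/4$ polls in expectation. Stop it after $N_0$ polls. By Markov's inequality, it still succeeds with probability at least $1/4$ whenever \eqref{good} holds. Its overall success probability is then at least $9/40>1/10$, a contradiction. By \eqref{count},
\[
\frac{N_0}4\ge\frac{InQ}8\ge\frac{KU}{64\Lambda^{31}}\ge\frac{KU}{\Lambda^{81}},
\]
which proves i).

\emph{Event-triggered protocols.} Use the same construction with $\omega=Q=1$, $X=K/\Lambda^8$, and $\bz_{m,j,i}:=w_m\be(\by_{j,i})$ for every $m$. Then \eqref{good} always holds, and $N\ge K^{5/3}/(4\Lambda^{19})$.

Consider a protocol with at most $N-1$ uploads. Divide its rounds into phases, where a phase ends with the first round that contains an upload, or with the output. Simulate it by answering all evaluations in phase $r$ with $\Phi_m^{(r)}$. Fix the protocol's randomness and the keys below $r$, which determines the history before phase $r$. The points that the controller broadcasts or outputs in phase $r$ all belong to the sequence it would produce if every learner stayed silent from then on. This sequence has at most $(MK)^{10}+1$ points and is independent of the keys numbered $r$ or higher.

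The probability that, for some $r$, one of these points hits a link numbered $r$ or higher is at most $2N^2((MK)^{10}+1)/|\cC|\le1/10$. Otherwise the simulation coincides with the real run, and the output misses link $N$. The stopping argument above now gives the lower bound $(N-1)/4\ge K^{5/3}/\Lambda^{81}$, which proves ii).

\end{document}
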